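\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\wh}{\widehat}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{A Pathwise Proof of the Consistency of Sequential Cross-Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Steland's uniform law of large numbers for the sequential cross-validation criterion of a kernel predictor, and of the consistency of the selected bandwidth. Viewed as a step function, the data converge weakly in $L_2[0,1]$. The predictions then converge in norm, and convergence of the criterion follows. For i.i.d.\ errors with finite variance, the only probabilistic input is the ordinary strong law. The convergence is almost sure and uniform over all time points. The same argument applies to $\alpha$-mixing and near epoch dependent errors. Examples show where the original statements need correction.
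\end{abstract}

\section{Introduction}

Kernel smoothers of Nadaraya--Watson type are often used to predict the next value of a series whose mean drifts. Suppose that we observe, one after another,
\begin{equation}\label{model}
 Y_j=Y_{Tj}=m(j/T)+\epsilon_j,\qquad j=1,\dots,T,
\end{equation}
with an unknown function $m$ and centered errors $\epsilon_j$. \citet{S10} proposed to choose, among bandwidths proportional to $T$, the one with the smallest sum of squared prediction errors so far. His main result, Theorem~4.5 of that paper, states that for i.i.d.\ errors with four moments this criterion converges in probability, uniformly in the bandwidth and over $o(T)$ time points. His Theorem~4.6 deduces consistency of the bandwidth, and his Theorem~5.1 concerns dependent errors.

For cross-validation in classical regression see \citet{HM85} and, for a one-sided version, \citet{HY98}. \citet{GKP13} analyze the tuning of weighted-average forecasts under structural change. The work closest to ours, besides \citet{S10}, is \citet{S12}. There a criterion that omits the initial predictions is written in terms of the partial sum process, and limit distributions are obtained by stochastic integration.

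The only earlier proof of the uniform law known to us is the original one. It expands the criterion into double and triple sums, bounds their variances by sorting index patterns, and obtains uniformity from bracketing and a union bound. Dependent errors are handled by blocking and coupling. We need none of these steps. The criterion has the form $\|p\|^2-2\langle y,p\rangle$, where $y$ represents the data and $p$ the predictions. Such an expression converges when $y$ converges weakly and $p$ converges in norm. The one inequality required concerns the first predictions, whose denominators are small, and it follows by Abel summation. The whole argument consists of Lemma~\ref{lem:start} and the three steps that follow it in the appendix.

The general ideas are classical. \citet{R62} derived uniform laws from almost sure weak convergence. \citet{J69} treated weighted sums of regression errors path by path, using the strong law for their squares. That integral operators turn weak convergence into norm convergence is a standard compactness principle.

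Sections~\ref{sec:ass} and~\ref{sec:cv} fix the assumptions and identify the limit. Section~\ref{sec:iid} states the main theorem, Section~\ref{sec:dep} treats dependent errors, and Section~\ref{sec:ex} gives three examples. The proofs are in the appendix.

\section{Assumptions and Sequential Smoothers}\label{sec:ass}

Write the bandwidth as $h=T/\xi$ with $\xi\in I=[\xi_0,\Xi]$, where $0<\xi_0\le1<\Xi$. We assume throughout that
\begin{equation}\label{reg}
 m:[0,1]\to\mathbb R\text{ and }K:[0,\Xi]\to\mathbb R\text{ are bounded and almost everywhere continuous,}
\end{equation}
and that, for some $\eta\in(0,1]$,
\begin{equation}\label{pos}
 K\ge0\text{ on }[0,\eta],\qquad \int_0^xK(u)\,du>0\quad\text{for }0<x\le\Xi .
\end{equation}
The setting of \citet[Section~4]{S10} is a special case. There $\xi_0=1$, both functions are Lipschitz, $m$ has constant sign, and $K$ is positive on $(0,1)$ and vanishes beyond $1$.

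Let $k_l=K(\xi l/T)$ be the weight of lag $l$, and put $D_i=k_1+\dots+k_{i-1}$. The prediction of $Y_i$ is
\[
 \wh m_i=\wh m_{Ti}(\xi)=\frac1{D_i}\sum_{l=1}^{i-1}k_lY_{i-l}.
\]
We set $\wh m_i=0$ if $D_i=0$, in particular for $i=1$.

\section{The Sequential Cross-Validation Criterion}\label{sec:cv}

Up to a term that does not depend on $\xi$, the criterion at time $s\in[0,1]$ is
\[
 C_{T,s}(\xi)=\frac1T\sum_{i=1}^{\lfloor Ts\rfloor}\bigl(\wh m_i^2-2Y_i\wh m_i\bigr).
\]
Its limit will be
\begin{equation}\label{limit}
 C_\xi(s)=\int_0^s\bigl(m_\xi(r)^2-2m(r)m_\xi(r)\bigr)\,dr,\qquad
 m_\xi(r)=\frac{\int_0^rK(\xi(r-u))m(u)\,du}{\int_0^rK(\xi(r-u))\,du}.
\end{equation}
By dominated convergence, $m_\xi(r)$ is continuous in $(r,\xi)\in(0,1]\times I$. For $r\le\eta/\Xi$ we have $|m_\xi(r)|\le\|m\|_\infty$. Hence $m_\xi(r)$ is bounded, and $C_\xi(s)$ is continuous on $[0,1]\times I$. We study
\[
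 \Delta_T=\sup_{s\in[0,1]}\,\sup_{\xi\in I}|C_{T,s}(\xi)-C_\xi(s)|,
\]
which is measurable as a supremum of continuous functions of the data.

\begin{remark}
Formula \eqref{limit} corrects the expression printed in \citet[Theorem~4.1]{S10}. That expression cannot be the limit: replacing $K$ by $2K$ doubles its second term, but changes neither its first term nor the criterion.
\end{remark}

\section{Asymptotic Results for I.I.D.\ Errors}\label{sec:iid}

\subsection{Uniform convergence}

We start with a statement that involves no probability.

\begin{proposition}\label{prop}
Let $T$ run through an infinite set of positive integers, and let $Y_{Tj}=m(j/T)+e_{Tj}$ with real numbers $e_{Tj}$. Put
\[
 B_T=\max_{n\le T}\frac1n\sum_{j=1}^nY_{Tj}^2,\qquad
 M_T=\max_{n\le T}\frac1T\Bigl|\sum_{j=1}^ne_{Tj}\Bigr|.
\]
If $B_T$ is bounded and $M_T\to0$, then $\Delta_T\to0$.
\end{proposition}

The strong law of large numbers supplies both hypotheses, and we obtain the main theorem.

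\begin{theorem}\label{main}
Assume \eqref{reg} and \eqref{pos}, and let the errors be i.i.d.\ with mean zero and finite variance. Then $\Delta_T\to0$ almost surely. If in addition $K\ge0$ and $E\epsilon_1^4<\infty$, then $E\Delta_T^2\to0$, and
\begin{equation}\label{centered}
 \sup_{s\in[0,1]}\,\sup_{\xi\in I}|C_{T,s}(\xi)-EC_{T,s}(\xi)|\to0
\end{equation}
almost surely and in $L_2$.
\end{theorem}

With the limit \eqref{limit}, this contains both assertions of \citet[Theorem~4.5]{S10}, as well as the mean square convergence in his Theorems~4.3 and~4.4. There is no restriction on the number or position of the time points.

\subsection{Consistency of the selected bandwidth}

Let $\xi_T^*(s)\in I$ be a random variable that minimizes $C_{T,s}$, either exactly or to within $1/T$. The selected bandwidth is $T/\xi_T^*(s)$.

\begin{theorem}\label{argmin}
Under the first set of assumptions of Theorem~\ref{main}, the distance from $\xi_T^*(s)$ to the set of minimizers of $\xi\mapsto C_\xi(s)$ tends to zero almost surely. In particular, $\xi_T^*(s)\to\xi_s^*$ almost surely if the minimizer $\xi_s^*$ is unique.
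\end{theorem}

\citet[Theorem~4.6]{S10} asks for a well-separated minimum or for a derivative with a single zero. Theorem~\ref{argmin} needs only that the limit $\xi^*_s$ is well defined. A minimizer that is well separated is unique, and so is one that is the only critical point, by Rolle's theorem.

\section{Extensions to Dependent Errors}\label{sec:dep}

For dependent errors a weak law of large numbers suffices. Put $S_n=\sum_{j\le n}\epsilon_j$ and $A_n=n^{-1}\sum_{j\le n}\epsilon_j^2$.

\begin{theorem}\label{dep}
Assume \eqref{reg} and \eqref{pos}. Let $\sigma^2=\sup_jE\epsilon_j^2<\infty$ and $S_n/n\to0$ in probability. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $\sup_nA_n<\infty$ almost surely;
\item[(b)] $c_1x^a\le K(x)\le c_2x^a$ on $(0,\eta]$, for some $a\ge0$ and $c_1,c_2>0$.
\end{itemize}
Then $\Delta_T\to0$ in probability, and the conclusions of Theorem~\ref{argmin} hold in probability.
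\end{theorem}

Condition (b) holds, for small $\eta$, whenever $K(0+)>0$. This includes the Gaussian, exponential, uniform and Epanechnikov kernels.

A sequence $(V_j)$ is \emph{$\alpha$-mixing} if $\alpha(k)\to0$, where $\alpha(k)$ is the supremum of $|P(F\cap G)-P(F)P(G)|$ over all $t$, $F\in\sigma(V_j:j\le t)$ and $G\in\sigma(V_j:j\ge t+k)$. The errors are \emph{$L_2$-near epoch dependent} (NED) on $(V_j)$ if
\[
 \nu_l=\sup_j\|\epsilon_j-E(\epsilon_j\mid V_{j-l},\dots,V_{j+l})\|_2\to0 .
\]
The next lemma collects standard facts; see \citet{A88} for part (i).

\begin{lemma}\label{lem:lln}
Let the errors be centered, with $\sigma^2<\infty$.
\begin{itemize}
\item[(i)] If they are $\alpha$-mixing, or NED on an $\alpha$-mixing sequence, then $S_n/n\to0$ in probability.
\item[(ii)] Condition (a) holds if they are strictly stationary. It also holds if they are $\alpha$-mixing with $\alpha(k)=O(1/k)$ and $\sup_jE\epsilon_j^4<\infty$.
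\end{itemize}
\end{lemma}

\begin{remark}
Thus Theorem~\ref{dep} applies to both classes of errors in \citet[Theorem~5.1]{S10}, without the conditions on sums of covariances. That theorem is stated for all bounded kernels and weakly stationary errors, whereas we require \eqref{reg}, \eqref{pos} and one of (a), (b). Condition \eqref{pos} keeps the denominators under control. Examples~\ref{ex:rough} and~\ref{ex:weak} show that the assertion is false if either of the other two requirements is simply dropped.
\end{remark}

\section{Illustration: The Role of the Kernel}\label{sec:ex}

The following examples explain the remaining differences from the statements of \citet{S10}. They are not used in any proof.

\begin{example}[Boundedness is not enough]\label{ex:rough}
Take $K(x)=1+x1_{\mathbb Q}(x)$ on $[0,\Xi]$, $m(u)=1+u$ and $\xi=1$. The criterion is that of the kernel $1+x$, while all integrals are those of the kernel $1$. The two limits differ. Indeed, $C_1(s)=\int_0^s(m-m_1)^2-\int_0^sm^2$, and $m(r)-m_1(r)$ equals $r/2$ for the kernel $1$ but exceeds $r/2$ for the kernel $1+x$.
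\end{example}

\begin{example}[The variance bound]\label{ex:rate}
The original proof passes through the bound $\Var C_{T,s}(\xi)=O(1/T)$ \citep[Theorem~4.2]{S10}. We neither use nor claim this bound, and it fails for some of the kernels admitted there. Take standard normal errors, $s=\xi=1$ and $K(x)=(1-x)_+e^{-1/x^2}$. For large $T$ and $2\le l\le T^{2/3}$,
\[
 k_l/k_{l-1}\ge\tfrac12\exp(2T^2/l^3)>2 .
\]
Hence $Y_1$ has weight at least $1/2$ in $\wh m_i$ for $2\le i\le T^{2/3}$. The criterion is a quadratic polynomial in the errors, and the coefficient $b$ of $\epsilon_1^2$ is therefore at least $(T^{2/3}-2)/(4T)$. As $\epsilon_1^2$ is uncorrelated with all other monomials, the variance is at least $2b^2$, which is of order $T^{-2/3}$ or larger.
\end{example}

\begin{example}[Weak stationarity is not enough]\label{ex:weak}
Let $m=1$, and let the errors be independent and symmetric with variance $1$. Take $\epsilon_1^2=\epsilon_2^2=1$. For $j\ge3$ let $\epsilon_j^2$ equal $j\sqrt{\log j}$ with probability $1/(j\log j)$, and a suitable constant in $(0,1)$ otherwise. Then $E\epsilon_j^4\le j+1$, so
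\[
 \sum_{j,k,j',k'\le T}|\Cov(\epsilon_j\epsilon_k,\epsilon_{j'}\epsilon_{k'})|=O(T^2),
\]
and hypothesis (i) of \citet[Theorem~5.1]{S10} holds. By the Borel--Cantelli lemma, the averages $H_d=d^{-1}\sum_{j\le d}Y_j^2$ are almost surely unbounded. We construct a kernel whose predictions repeat $Y_1,\dots,Y_d$ many times.

Fix $\zeta_1,\zeta_2,\ldots\in[1,\Xi]$ with pairwise irrational ratios, and put $x_n=2^{-n}$. For $n\ge1$ choose $J_n$ with $P(\max_{d\le J_n}H_d>4^n)>1/2$. Choose $T_n$ so large that, for each $d\le J_n$, the map $l\mapsto\zeta_dl/T_n$ sends at least $T_nx_n/(4\Xi d)$ blocks $\{qd,\dots,qd+d-1\}$ into $(x_{n+1},x_n)$. Let $K_n$ be continuous and piecewise linear, positive on $(x_{n+1},x_{n-1})$ and zero elsewhere. At the distinct points $\zeta_dl/T_n\in(x_{n+1},x_n)$, $d\le J_n$, let it equal $R^l$ if $d$ divides $l$, and $1$ otherwise.

For this kernel, each of the chosen blocks and $1\le j\le d$, we have $\wh m_{T_n,qd+j}(\zeta_d)\to Y_j$ as $R\to\infty$. By Fatou's lemma we can fix $R$ so that
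\begin{equation}\label{bad}
 P\Bigl(\max_{d\le J_n}\frac1{T_n}\sum_i\wh m_{T_ni}(\zeta_d)^2>\frac{2^n}{4\Xi}\Bigr)>\frac12,
\end{equation}
where the sum runs over these indices $i=qd+j$. The finitely many predictions in \eqref{bad} have positive denominators. They use the kernel only on $(0,x_n)$, where $K_1,\dots,K_{n-1}$ vanish. Also, \eqref{bad} survives multiplication of the kernel by a positive constant, and small uniform perturbations. So if $a_n>0$ decreases fast enough, $K=\sum_na_nK_n$ satisfies \eqref{bad} for every $n$, and is Lipschitz, positive on $(0,1)$ and zero elsewhere. Since $C_{T,1}(\xi)\ge T^{-1}\sum_{i\le T}(\wh m_i^2/2-2Y_i^2)$, the sequence $\sup_\xi C_{T,1}(\xi)$ is not even bounded in probability.
\end{example}

\appendix
\section{Proofs}

The predictions are N\"orlund means of the data. For nonincreasing weights such means satisfy Hardy's inequality \citep{JMR96}. The following elementary bound needs no monotonicity.

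\begin{lemma}\label{lem:start}
If $n\le T$ and $k_1,\dots,k_{n-1}\ge0$, then $\sum_{i=1}^n\wh m_i^2\le nB_T$.
\end{lemma}

\begin{proof}
Put $z_j=Y_j^2-B_T$, so that all partial sums $z_1+\dots+z_j$ are nonpositive. If $D_i=0$, then $\wh m_i^2-B_T\le0$. Otherwise Jensen's inequality gives $\wh m_i^2-B_T\le\sum_{l<i}k_lz_{i-l}/D_i$. Summing over $i$,
\[
 \sum_{i=1}^n(\wh m_i^2-B_T)\le\sum_{l<n,\ k_l>0}k_l\sum_{j=1}^{n-l}\frac{z_j}{D_{j+l}} .
\]
The factors $1/D_{j+l}$ are positive and nonincreasing in $j$. By Abel summation, each inner sum is therefore a nonnegative combination of partial sums of the $z_j$, and so is nonpositive.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
We use the following criterion twice. Functions $g_T$ on a compact metric space converge uniformly to a continuous $g$, provided $g_T(x_T)\to g(x)$ whenever $x_T\to x$ along a subsequence. (Otherwise pick points with $|g_T-g|\ge\varepsilon$ and pass to a convergent subsequence.) So let $(s_T,\xi_T)\to(s,\xi)$. We must show that $C_{T,s_T}(\xi_T)\to C_\xi(s)$.

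Let $B=\sup_TB_T$, and define step functions on $(0,1]$ by
\[
 y_T(r)=Y_{T,\lceil Tr\rceil},\qquad p_T(r)=\wh m_{T,\lceil Tr\rceil}(\xi_T).
\]
Norms and inner products are those of $L_2[0,1]$.

\emph{Step 1: the data converge weakly.} We have $\|y_T\|^2\le B$, and for every $r$
\[
 \Bigl|\int_0^r(y_T-m)\Bigr|\le M_T+\int_0^1|m(\lceil Tu\rceil/T)-m(u)|\,du\to0 .
\]
Since step functions are dense, $y_T\to m$ weakly. By the Cauchy--Schwarz inequality,
\begin{equation}\label{ws}
 \langle y_T,f_T\rangle\to\langle m,f\rangle\qquad\text{whenever }\|f_T-f\|\to0 .
\end{equation}

\emph{Step 2: the predictions converge in norm.} Let $r_T\to r$ in $(0,1]$ and $i_T=\lceil Tr_T\rceil$. By \eqref{reg},
\[
 f_T(u)=K\Bigl(\xi_T\frac{i_T-\lceil Tu\rceil}{T}\Bigr)1\{\lceil Tu\rceil<i_T\}
 \ \longrightarrow\ f(u)=K(\xi(r-u))1\{u<r\}
\]
boundedly and almost everywhere, hence in norm. As $\langle1,f\rangle>0$ by \eqref{pos}, we get from \eqref{ws}
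\[
 p_T(r_T)=\frac{\langle y_T,f_T\rangle}{\langle1,f_T\rangle}\to\frac{\langle m,f\rangle}{\langle1,f\rangle}=m_\xi(r).
\]
Thus $p_T\to m_\xi$ uniformly on $[\delta,1]$, for every $\delta>0$. If $\delta\le\eta/\Xi$, Lemma~\ref{lem:start} applies with $n=\lceil T\delta\rceil$ and gives $\int_0^\delta p_T^2\le B(\delta+1/T)$. Consequently
\[
 \limsup_T\|p_T-m_\xi\|\le(\sqrt B+\|m\|_\infty)\sqrt\delta .
\]
Letting $\delta\to0$ shows that $\|p_T-m_\xi\|\to0$.

\emph{Step 3: the criterion converges.} By Step 2, $q_T=p_T1_{(0,\lfloor Ts_T\rfloor/T]}$ tends to $q=m_\xi1_{(0,s]}$ in norm. Applying \eqref{ws} again,
\[
 C_{T,s_T}(\xi_T)=\|q_T\|^2-2\langle y_T,q_T\rangle\to\|q\|^2-2\langle m,q\rangle=C_\xi(s).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $S_n=\sum_{j\le n}\epsilon_j$ and $A_n=n^{-1}\sum_{j\le n}\epsilon_j^2$, as before. Almost surely $S_n/n\to0$ and $A_n\to E\epsilon_1^2$. On this event $M_T\to0$ and $B_T\le2\|m\|_\infty^2+2\sup_nA_n<\infty$, so Proposition~\ref{prop} gives $\Delta_T\to0$.

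If $K\ge0$, Lemma~\ref{lem:start} with $n=T$ and the Cauchy--Schwarz inequality give $|C_{T,s}(\xi)|\le3B_T$. The sample means $A_n$ form a reverse martingale, so $E\sup_nA_n^2\le4E\epsilon_1^4$ by Doob's $L_2$ inequality. Dominated convergence now yields $E\Delta_T^2\to0$. Finally, the left side of \eqref{centered} is at most $\Delta_T+E\Delta_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{argmin}]
This is the usual argument for minimum contrast estimators \citep[Section~5.2]{V98}. We have
\[
 C_{\xi_T^*(s)}(s)-\min_{\xi\in I}C_\xi(s)\le2\Delta_T+1/T .
\]
By continuity and compactness, $C_\xi(s)$ exceeds its minimum by a fixed positive amount outside any given neighborhood of the set of minimizers.
\end{proof}

This completes the i.i.d.\ case. The remaining proofs concern Section~\ref{sec:dep}.

\begin{proof}[Proof of Theorem~\ref{dep}]
Fix an integer $N$. Approximate each $n\le T$ from below by a point $\lfloor vT/N\rfloor$. The Cauchy--Schwarz inequality gives
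\[
 M_T\le\max_{v\le N}|S_{\lfloor vT/N\rfloor}|/T+\sqrt{(1/N+1/T)A_T}.
\]
Since $EA_T\le\sigma^2$ and $N$ is arbitrary, $M_T\to0$ in probability.

Assume (a), so that $B_T$ is bounded in probability. Suppose that $P(\Delta_T>\varepsilon)>\varepsilon$ for infinitely many $T$. Choose $B$ and $\gamma_T\to0$ such that $P(B_T>B\text{ or }M_T>\gamma_T)<\varepsilon$ for large $T$. Then for infinitely many $T$ there is an outcome $\omega_T$ at which $\Delta_T>\varepsilon$, $B_T\le B$ and $M_T\le\gamma_T$. The array $e_{Tj}=\epsilon_j(\omega_T)$ contradicts Proposition~\ref{prop}.

Under (b) we replace $B_T$ by $B_T'=T^{-1/2}\sum_{j\le T}j^{-1/2}Y_j^2$. It has bounded expectation and satisfies
\[
 \frac1n\sum_{j\le n}Y_j^2\le B_T'\sqrt{T/n},\qquad n\le T .
\]
For $l\le n\le T\eta/\Xi$, condition (b) gives $k_l/D_{n+1}\le c/n$ with $c=(a+1)c_2/c_1$. Jensen's inequality then gives $\wh m_{n+1}^2\le cB_T'\sqrt{T/n}$. Hence
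\[
 \|y_T\|^2\le B_T',\qquad\int_0^\delta p_T^2\le2cB_T'\sqrt\delta\quad(\delta\le\eta/\Xi).
\]
The proof of Proposition~\ref{prop} used $B_T$ only to bound the first quantity and to make the second small with $\delta$. So the proposition and the preceding paragraph remain valid with $B_T'$.

In both cases the proof of Theorem~\ref{argmin} applies unchanged.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lln}]
We use the inequality $|\Cov(U,U')|\le4\alpha(k)\|U\|_\infty\|U'\|_\infty$ of \citet{I62}, valid when $U$ is a function of $(V_j)_{j\le t}$ and $U'$ of $(V_j)_{j\ge t+k}$.

(i) A mixing sequence is NED on itself, so consider the NED case. Let $Z_j$ be $E(\epsilon_j\mid V_{j-l},\dots,V_{j+l})$ clipped to $[-L,L]$. Then $E|\epsilon_j-Z_j|\le\nu_l+\sigma^2/L$, and $|\Cov(Z_i,Z_j)|\le4L^2\alpha(|i-j|-2l)$ for $|i-j|>2l$. Thus $\Var(n^{-1}\sum_{j\le n}Z_j)\to0$, and
\[
 \limsup_nE|S_n|/n\le2(\nu_l+\sigma^2/L).
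\]
Now let $l,L\to\infty$.

(ii) For strictly stationary errors, $A_n$ converges almost surely to a finite limit by Birkhoff's ergodic theorem. In the mixing case put $Z_j=\min(\epsilon_j^2,n^{1/4})$ for $j\le n$. Then
\[
 EZ_j\le\sigma^2,\qquad E(\epsilon_j^2-Z_j)=O(n^{-1/4}),\qquad
 \Var\Bigl(\frac1n\sum_{j\le n}Z_j\Bigr)=O(n^{-1/2}\log n).
\]
So $E(A_n-\sigma^2)_+=O(n^{-1/4}\sqrt{\log n})$, which is summable over $n=2^k$. Therefore $\sup_nA_n\le2\sup_kA_{2^k}<\infty$ almost surely.
\end{proof}

\end{document}
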